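# Scheduling Precedence-Constrained Tasks on Unrelated Processors in a Network of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract—** Stone showed that one maximum flow divides a serial program optimally between two processors. He asked what can be done when tasks run concurrently under precedence constraints and communication is not free. We study this question with makespan as the objective, allowing any number of processors, any precedence order, and an arbitrary execution time for each task on each processor. When the delay between two processors is their distance in a weighted tree of fixed depth, we give a randomized polynomial-time algorithm that comes within a polylogarithmic factor of the optimum. A uniform delay needs only depth one. If the depth is unbounded, approximation within $N^{1-\varepsilon}$ is NP-hard, where $N$ counts the tasks and the network nodes.

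**Index Terms—** Approximation algorithms, communication delays, distributed computers, precedence constraints, unrelated processors.

## I. Introduction

A program that runs on dissimilar processors makes three conflicting demands. Each task should go to a processor that executes it quickly. Tasks that exchange results should stay close together. Independent tasks should be spread out so that they run at the same time. Stone [18] reconciled the first two demands for a serial program on two processors. The second of his open problems asks how to add the third.

Later work has mostly met these demands two at a time. Processors are called *related* if they differ only in speed, and *unrelated* if execution times are arbitrary. Without communication delays, Lenstra, Shmoys, and Tardos [9] obtain ratio 2 for independent tasks on unrelated processors. Chudak and Shmoys [2] obtain a logarithmic ratio for a general order on related processors. Kumar *et al.* [7] obtain a polylogarithmic ratio on unrelated processors when the precedence graph is a forest.

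With a uniform delay, polylogarithmic ratios are due to Davies *et al.* [4] for identical processors and to Maiti *et al.* [11] for related ones. Rajaraman, Stalfa, and Yang [13] treat additive nonuniform delays, again on related processors. We know of no published subpolynomial ratio for unrelated processors and a general order. Davies *et al.* [3] conjecture that the problem is very hard to approximate even when there are no delays and each task has only one admissible processor. That case contains job shop scheduling, so a constant ratio is excluded under a standard complexity assumption [12].

In this paper we meet all three demands. We obtain a polylogarithmic ratio for unrelated processors, a general order, and delays given by any weighted tree of fixed depth. Such trees describe a uniform delay, a switch with a different latency on each link, or a hierarchy of cores, machines, and racks. The exponent of the logarithm is large and grows with the depth. The delay may depend on the two processors but not on the message. We show that neither this restriction nor the depth bound can simply be dropped.

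As in [4], we extract a metric on the tasks from a Sherali–Adams relaxation [16] and cluster it. The rest of the method has two parts.

- Conditioning on the position of one task produces a convex set of tasks that can share one part of the network. A chain enters and leaves such a set only once. This controls the delays on all chains simultaneously.
- Along the precedence order, the metric equals the difference of mean start times. A Lipschitz perturbation of those means therefore preserves the order, and a random one spreads out the work of every processor. We use the perturbations of Rao [14] and the counting argument of Feige [6], both from work on graph bandwidth.

Section II states the model and the main theorem. Section III reviews two known tools. Section IV develops the relaxation, and Section V rounds it. Section VI gives the hardness results, and Section VII lists open questions.

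## II. The Scheduling Model

There is a set $V$ of $n$ tasks with a strict partial order $\prec$. The network is a rooted tree with $m$ nodes and nonnegative integer edge lengths. Its *depth* is the largest number of edges on a path from the root. Some of its nodes are processors, and $\delta(i,i')$ is the distance between processors $i$ and $i'$. Task $v$ takes time $p_{iv}$ on processor $i$. This time is a positive integer or $\infty$, and it is finite for at least one $i$. Put $N=n+m$.

A *schedule* gives each task a processor $i_v$ and a start time $t_v\ge0$. Tasks are neither interrupted nor duplicated, and tasks on one processor do not overlap. Whenever $u\prec v$ we require

$$t_v\ \ge\ t_u+p_{i_uu}+\delta(i_u,i_v).\tag{1}$$

By the triangle inequality, it is equivalent to impose (1) only on the arcs of a graph that generates $\prec$. The *makespan* is the last completion time, and OPT is its minimum.

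**Theorem 1:** Fix $h\ge1$. On networks of depth at most $h$, a randomized algorithm finds in expected polynomial time a schedule of makespan $O(\log^bN)\cdot\mathrm{OPT}$, where $b=18\cdot2^h-14$.

Constants hidden by $O(\cdot)$ depend only on $h$. Let $\ell=\lceil\log_2N\rceil+C$, where $C$ is a sufficiently large constant depending on $h$. The *load* of a set of assigned tasks is their total execution time. A set of tasks is *convex* if it contains every task that lies between two of its members in the order.

We first normalize the instance. Guess a power of two $X$ and put $\omega=X/n$.

1) Replace each finite $p_{iv}$ by $\lceil p_{iv}/\omega\rceil$.
2) Replace each edge length $e$ by the least power of two that is at least $\max(1,e/\omega)$.
3) Redefine $\delta(i,i')$ as the *largest* edge length on the path from $i$ to $i'$, with $\delta(i,i)=0$. This is again a metric.

Let $T_0$ be the least power of two that is at least $4n$. If $X\ge\mathrm{OPT}$, the new instance has a schedule of makespan at most $T_0$ with integer start times. To see this, keep the optimal assignment and the order on each processor, and start every task as early as possible. A critical path contains at most $n$ tasks and $n$ delays, so its new length is at most $2\,\mathrm{OPT}/\omega+2n\le4n$.

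Conversely, multiplying the start times of a new schedule by $2h\omega$ gives a feasible original schedule. Through Section V we work with the normalized instance.

## III. Clusters and Random Delays

The first tool is the ball-growing decomposition of Awerbuch and Peleg [1] and Linial and Saks [10]. Our metrics may put distinct points at distance zero, and balls are closed.

**Lemma 1:** Given a metric on $V$ and $r>0$, one can efficiently partition $V$ into clusters, each with a center in $V$ and one of $\ell$ colors, such that:

- each cluster lies within distance $2\ell r$ of its center;
- distinct clusters of the same color are more than $2r$ apart.

We call this an *$r$-decomposition*. A ball of radius $r$ meets at most one cluster of each color.

*Proof:* To form one color, let $U$ be the uncolored points and choose $z\in U$. Let $U_k$ be the points of $U$ within distance $2rk$ of $z$. The least $k\ge0$ with $|U_{k+1}|\le2|U_k|$ is at most $\log_2n$. Make $U_k$ a cluster, remove $U_{k+1}$ from $U$, and repeat until $U$ is empty. At least half the uncolored points receive this color, so $\ell$ colors suffice. ∎

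The second tool combines schedules by random delays, following Leighton, Maggs, and Rao [8] and Shmoys, Stein, and Wein [17]. A *dyadic interval* has the form $[kw,(k+1)w)$, where $k\ge0$ is an integer and $w\ge1$ is a power of two. We shall twice give each interval in a finite list its own period of execution time, called a *slot*. The slots run one after another in order of the left endpoints of their intervals, with ties broken arbitrarily.

**Lemma 2:** Let assigned tasks be divided into blocks, with no precedence relation between different blocks. Let $P\le2^{O(\ell)}$ be an integer. Suppose that each block has a schedule with integer start times and makespan at most $P$, and that each processor has total load at most $P$. Then a schedule of all the tasks, with the same assignment and makespan $O(\ell^2P)$, can be found in expected polynomial time.

*Proof:* Delay each block by an independent uniform integer in $[0,P)$. Let $\sigma_v<4P$ be twice the resulting completion time of $v$. Let $p_v$ be its execution time and $w_v\le2p_v-1$ the least power of two that is at least $p_v$. Let $I_v$ be the dyadic interval of length $w_v$ that contains $\sigma_v$.

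Fix a processor and an interval $I$ of length $w$. At most $2P/w$ of the processor's tasks have $w_v=w$, and each has $I_v=I$ with probability at most $w/P$. Two such tasks from one block have values of $\sigma$ more than $w$ apart. The number with $I_v=I$ is therefore a sum of independent indicators with mean at most 2. For a suitable $k=O(\ell)$, all these numbers are at most $k$ with probability at least $1/2$. Repeat until this happens.

Give a slot of length $kw$ to every dyadic interval of length $w\le2P$ that meets $[0,4P)$, and run $v$ in the slot of $I_v$. The total length is $O(\ell^2P)$.

If $u\prec v$ with delay $\delta$, then $\sigma_v\ge\sigma_u+2p_v+2\delta$. Thus the left endpoint of $I_v$ exceeds that of $I_u$ by at least $2\delta+2$. At least $\delta$ slots of unit intervals lie between the two tasks, so (1) holds. ∎

## IV. Fractional Schedules

Let the *horizon* $T=O(n)$ be a power of two that is at least every edge length. A *real placement* of $v$ is a pair $(i,t)$, where $t$ is an integer and $0\le t\le T-p_{iv}$.

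Our recursion also needs two *void placements*, $\bot$ and $\top$, which mean that the task is executed before or after the period being considered. We treat them as the pairs $(i_0,-T)$ and $(i_0,2T)$ for a fixed processor $i_0$, with execution time zero. Inequality (1) then holds automatically if $u$ is at $\bot$ or $v$ is at $\top$.

A *fractional schedule of order $q$* has one variable $(i_v,t_v)$ for the placement of each task. It may also have Boolean variables, called *tests*. It specifies a joint distribution for every set of at most $q$ variables, and these distributions agree on common variables. We write $\Pr$ for their probabilities and reserve $\mathbb P$ for the random choices of our algorithm. We impose three conditions.

- **(F1)** If $u\prec v$, then (1) holds with probability one.
- **(F2)** Conditioned on any possible placements of at most $q-1$ tasks, the probabilities that the individual tasks occupy a given processor during a given interval $[t,t+1)$, with $t$ an integer, sum to at most one.
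- **(F3)** Each task is void with probability at most $1/2$.

Conditioning on the placement of one task lowers the order by one and preserves (F1) and (F2).

Suppose now that $q\ge3$. For any task $z$, processor $i$, and numbers $r,s>0$, conditioning on $z$ in (F2) gives

$$\sum_{v:\,p_{iv}\le s}p_{iv}\Pr[v\text{ real},\ i_v=i,\ |t_v-t_z|\le r]\ \le\ 2r+s.\tag{2}$$

Define the distance between two processor-time pairs by

$$d\big((i,t),(i',t')\big)=\max\big(|t-t'|,\ \delta(i,i')\big).$$

Let $D(u,v)$ be the expected distance between the placements of $u$ and $v$. Since triples have joint distributions, $D$ is a metric. Its diameter is at most $3T$. All balls and decompositions below refer to $D$.

Let $\mu_v\in[-T,2T]$ be the mean start time of $v$, and let $\bar p_v$ be its mean execution time. By (F1),

$$u\prec v\quad\Longrightarrow\quad D(u,v)=\mu_v-\mu_u\ge\bar p_u.\tag{3}$$

In particular, the numbers $\bar p_v$ sum to at most $3T$ along any chain. Put $W=\{1,2,4,\ldots,4T\}$, so that $|W|\le\ell$.

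Our first use of (3) is to make clusters compatible with the order.

**Lemma 3:** For each power of two $w\le T$, the tasks can be partitioned efficiently into convex sets, called *$w$-cells*, so that every chain meets $O(\ell^3T/w)$ cells. Each cell has a center in $V$ within distance $w/(160\ell)$ of all its tasks.

*Proof:* Put $\rho=w/(480\ell^2)$ and take a $\rho$-decomposition with numbered colors. Let $A(v)$ consist of the tasks $u\preceq v$ with $\lfloor\mu_u/\rho\rfloor=\lfloor\mu_v/\rho\rfloor$. By (3), $A(v)$ lies within distance $\rho$ of $v$. Let $\kappa(v)$ be the largest color occurring in $A(v)$. Exactly one cluster $C(v)$ of this color meets $A(v)$.

Call $(\lfloor\mu_v/\rho\rfloor,\kappa(v))$ the *stage* of $v$. If $u\prec v$ and their first coordinates agree, then $A(u)\subseteq A(v)$. Stages are therefore lexicographically nondecreasing along chains, and comparable tasks of equal stage have the same cluster $C(\cdot)$.

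A cell consists of the tasks with a given stage and a given cluster $C(\cdot)$. Cells are convex, and a chain meets at most one in each of the $O(\ell T/\rho)$ stages. The center of $C(v)$ is within $\rho+2\ell\rho\le w/(160\ell)$ of $v$. ∎

Our second use of (3) converts work that is spread out in the metric into work that is spread out in time.

**Lemma 4:** Suppose that each task has an assigned processor, a weight $w_v\in W$, and a number $\psi_v$ with $0\le\psi_v\le O(\ell^6T)$. Let $S(i,w)$ be the tasks of weight $w$ assigned to $i$. Assume that, for some $Q\ge1$ and all $i$, $w$, and $r\in W$ with $r\ge w$,

$$\text{the tasks of }S(i,w)\text{ in any ball of radius }r\text{ have load at most }Qr.\tag{4}$$

Then in expected polynomial time one can find numbers $\sigma_v\in[0,H]$, where $H=O(\ell^6T)$, such that:

a) $\sigma_v-\sigma_u\ge\psi_v-\psi_u$ whenever $u\prec v$;

b) for every dyadic interval $I$ of length $w$, the tasks of $S(i,w)$ with $\sigma_v\in I$ have load $O(\ell Qw)$.

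*Proof:* For each $r\in W$, take an $r/(5\ell)$-decomposition $\mathcal C_r$. Give each $C\in\mathcal C_r$ an independent number $\xi_{r,C}$, uniform on $\{1/M,2/M,\ldots,1\}$, where $M=\ell T$. Define

$$\varphi(v)=\sum_{r\in W}\sum_{C\in\mathcal C_r}\xi_{r,C}\max\Big(0,\frac r{5\ell}-D(v,C)\Big),\qquad \sigma_v=\psi_v+\ell^4(\mu_v+T)+\ell^2\varphi(v).$$

For one $r$ and one color, the terms are nonnegative 1-Lipschitz functions with disjoint supports. Their sum equals their maximum and is 1-Lipschitz. Hence $\varphi$ is $\ell^2$-Lipschitz, and a) follows from (3). Also $0\le\varphi\le2T$, which gives the bound on $H$.

Fix $i$, $w$, and $I$, and let $\Lambda$ be the load in b). Put $f(x)=1$ for $x<w$. For $r\in W$ with $r\ge w$, put $f(x)=10w/(\ell r)$ when $r\le x<2r$. We claim that any tasks $v_1,\ldots,v_k$, not necessarily distinct, satisfy

$$\mathbb P[\sigma_{v_1},\ldots,\sigma_{v_k}\in I]\ \le\ \prod_{j=2}^k f(\Delta_j),\qquad \Delta_j=\min_{g<j}D(v_g,v_j).\tag{5}$$

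We use induction on $k$. The step is immediate if $\Delta_k<w$. Otherwise choose $r\in W$ with $r\le\Delta_k<2r$, and let $C\in\mathcal C_r$ contain $v_k$. This cluster has diameter at most $4r/5$, so its term vanishes at every earlier task in the list. The earlier events therefore do not depend on $\xi_{r,C}$.

The coefficient of $\xi_{r,C}$ in $\sigma_{v_k}$ is $\ell r/5\le M$. Given all the other random numbers, the probability that $\sigma_{v_k}\in I$ is at most $5w/(\ell r)+1/M\le f(\Delta_k)$. This proves (5).

For any task $u$, applying (4) to successive shells around $u$ gives

$$\sum_{v\in S(i,w)}p_{iv}\,f(D(u,v))\ \le\ Qw+\sum_{r\in W}2Qr\cdot\frac{10w}{\ell r}\ \le\ 21Qw.$$

Expand $\Lambda^k$, apply (5), and bound $f(\Delta_j)$ by $\sum_{g<j}f(D(v_g,v_j))$. Sum over $v_k,v_{k-1},\ldots,v_1$ in turn. Since $S(i,w)$ has load at most $4QT$,

$$\mathbb E\,\Lambda^k\le4QT\,(k-1)!\,(21Qw)^{k-1}\le4T(21kQw)^k.$$

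Thus $\mathbb P[\Lambda>42kQw]\le4T\,2^{-k}$. There are $2^{O(\ell)}$ relevant choices of $i$ and $I$. For a suitable $k=O(\ell)$, property b) holds with probability at least $1/2$, and we repeat until it does. ∎

## V. The Solution for Networks of Bounded Depth

We round fractional schedules by induction on the depth. The induction also bounds the probability of each assignment. This bound must hold relative to every test, because each level uses tests to restrict the loads created below it.

Put $B_0=\ell$ and $B_j=\ell^{17}B_{j-1}^2$, so that $B_j=\ell^{\,18\cdot2^j-17}$.

**Proposition 1:** Let $0\le j\le h$. Consider a network of depth at most $j$ and a fractional schedule on it of order $j+2$ and horizon $T\le4^{h-j}T_0$. Suppose that it has between one and $1+(h-j)\ell$ tests, each failing with probability at most $1/B_j$. Then in expected polynomial time one can produce a random schedule, with integer start times and makespan at most $B_jT$, such that for every task $v$, processor $i$, and test $E$,

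$$\mathbb P[v\text{ is assigned to }i]\ \le\ B_j\Pr[v\text{ real},\ i_v=i,\ E].\tag{6}$$

*Proof:* If $j=0$, there is one processor. Its total work is at most $2T$ by (F2) and (F3), so we run the tasks in any order consistent with $\prec$. The probability on the right of (6) is at least $1/2-1/\ell\ge1/\ell$, as required.

Let $j\ge1$, and put

$$\beta=B_{j-1},\qquad\lambda=128\beta\ell^3,\qquad R=16\ell^2.$$

Let $c_i$ be the largest edge length on the path from the root to $i$, with $c_i=0$ at the root. Then $\delta(i,i')\le\max(c_i,c_{i'})$.

If $c_i=w>0$, delete all edges of length at least $w$, and let $G(i)$ be the component containing $i$. It excludes the root, so its depth is at most $j-1$. Its processors are exactly those with $\delta(i,i')<w$, and all of them have $c_{i'}=w$.

*Step 1: Forming batches.* A *source* $(Z,z)$ is either a pair $(\{v\},v)$ or a $w$-cell $Z$ with its center $z$. Each task belongs to at most $\ell+1$ sources.

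For each $r\in W$, fix an $r$-decomposition, and let $\pi_r(z)$ be the center of the cluster containing $z$. Associate with the source the events

$$E_r:\quad|t_{\pi_r(z)}-t_z|\le\lambda r.$$

By Markov's inequality, each fails with probability at most $2\ell/\lambda$. Call a placement of $z$ *acceptable* if, conditioned on it, every test and every $E_r$ fails with probability at most $1/\beta$. A second application of Markov's inequality gives

$$\Pr[z\text{ has an unacceptable placement}]\le\beta\Big(\frac{\ell^2}{B_j}+\frac{2\ell^2}\lambda\Big)\le\frac1{32\ell}.\tag{7}$$

An acceptable real placement $a=(i,t)$ of $z$ determines a *batch* in either of two cases.

1) The source is $(\{v\},v)$ and $c_i<p_{iv}\le64\bar p_v$. The batch is $\{v\}$, and its network is the single processor $i$. Its weight $w$ is the least power of two that is at least $p_{iv}$. We say that $v$ is *inside*.

2) The source is a $w$-cell and $c_i=w$. The batch has weight $w$ and network $G(i)$. Its tasks are chosen as follows.

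Order processor-time pairs by writing $(i',t')\le(i'',t'')$ when $t''-t'\ge\delta(i',i'')$. Let $\Gamma$ be the set of pairs at distance less than $w$ from $a$. It contains no void placement. It is also convex in this order: leaving $G(i)$ and returning takes time at least $2w$, while times in $\Gamma$ differ by less than $2w$.

Classify a placed task as

- *inside* if its placement is in $\Gamma$ and its execution time is at most $2w$;
- *late* if it is not inside and its placement is greater than or equal to some member of $\Gamma$;
- *early* otherwise.

Suppose that $u\prec v$ and (1) holds. If $u$ is not early, neither is $v$. If $u$ is late, so is $v$. Indeed, if $v$ were inside, convexity would put $u$ in $\Gamma$. Then $u$ would take more than $2w$ time, and $v$ could not start in $\Gamma$.

The batch consists of those $v\in Z$ for which, given that $z$ is at $a$, the probabilities of being early and of being late are each at most $1/4$. The first probability is nonincreasing along chains and the second is nondecreasing. Since $Z$ is convex, the batch is convex.

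*Step 2: Scheduling a batch.* Condition on $z$ being at $a$. Replace early placements by $\bot$ and late placements by $\top$. Add $w-t$ to the start times of inside placements. Keep the old tests and add the events $E_r$ as new ones. Each $E_r$ now depends on only one of the original variables.

The result is a fractional schedule of the batch on its own network, with order $j+1$ and horizon $4w$. Condition (F1) follows from the monotonicity in Step 1. Condition (F2) survives because conditioning on new placements averages over conditionings on old ones. Condition (F3) follows from the definition of the batch.

By induction, we obtain a schedule of makespan at most $4\beta w$. For every old or new test $E$,

$$\mathbb P[\text{it assigns }v\text{ to }i']\le\beta\Pr[v\text{ inside},\ i_v=i',\ E\mid z\text{ at }a].\tag{8}$$

Every processor $i'$ used by this schedule has $c_{i'}\le w$.

*Step 3: Covering the tasks.* For every source, draw $R$ independent placements of its center. Schedule each resulting batch with fresh randomness. We show that every task $v$ has a source for which one draw covers $v$ with probability at least $1/(16\ell)$.

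Call a real placement of $v$ on $i$ *long* if $p_{iv}>c_i$. Suppose first that long placements have probability at least $1/32$. By Markov's inequality and (7), the source $(\{v\},v)$ covers $v$ with probability at least $1/64-1/(32\ell)\ge1/(16\ell)$.

Otherwise, let $g_w$ be the probability that $v$ is real and $c_{i_v}=w$. Let $l_w$ be the probability that, in addition, its placement is long. Since $g_0=l_0$, we have $\sum_{w\ge1}(g_w-4l_w)\ge1/2-4/32$. Choose $w\ge1$ with $g_w-4l_w\ge1/(4\ell)$.

Let $z$ be the center of the $w$-cell containing $v$. Let $F$ be the event that the placements of $v$ and $z$ are at distance at least $w$. Lemma 3 gives $\Pr[F]\le1/(160\ell)$.

Let $A$ be the event that $z$ is real and $c_{i_z}=w$. Outside $F$, this event holds exactly when the corresponding event holds for $v$. Therefore

$$\Pr[A]\ge g_w-\Pr[F],\qquad\Pr[A,\ v\text{ not inside}]\le\Pr[F]+l_w.$$

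Consider the placements of $z$ in $A$ for which $v$ fails to be inside with conditional probability above $1/4$. Their total probability is at most $4\Pr[F]+4l_w$. Every other acceptable placement in $A$ covers $v$. The probability of coverage is thus at least

$$g_w-4l_w-5\Pr[F]-\frac1{32\ell}\ \ge\ \frac1{16\ell}.$$

It follows that all tasks are covered, except with probability at most $ne^{-\ell}\le1/4$.

*Step 4: Bounding the loads.* Fix a processor $i$, a weight $w$, a radius $r\in W$ with $r\ge w$, and a cluster of the $r$-decomposition with center $\pi$. Let $Y$ be the load placed on $i$ by all drawn batches of weight $w$ whose source centers lie in this cluster. It is a sum of independent terms, each at most $4\beta r$.

Apply (8) with the test $E_r$. If $v$ is inside on $i$ and $E_r$ holds, then $p_{iv}\le2r$ and $|t_v-t_\pi|\le(\lambda+1)r$. Each task belongs to at most two sources that can produce weight $w$. By (2),

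$$\mathbb E\,Y\le2R\beta\sum_{v:\,p_{iv}\le2r}p_{iv}\Pr[v\text{ real},\ i_v=i,\ |t_v-t_\pi|\le(\lambda+1)r]\le8R\beta\lambda r.$$

Chernoff's bound gives $Y\le16R\beta\lambda r$, except with probability $\exp(-2R\lambda/3)$. There are at most $mn\ell^2$ such sums. With probability at least $1/2$, all these bounds hold and all tasks are covered. Repeat the drawing until this occurs.

List the batches in nonincreasing order of weight. Each task is *owned* by the first batch that contains it. The task takes its processor from that batch's schedule, and its weight $w_v$ is the weight of the batch.

Summing (8) over sources and draws proves (6) with the factor $2(\ell+1)R\beta\le B_j$. The factor 2 accounts for the repetition.

To verify (4), take a ball of radius $r\ge w$. The source centers for its tasks of weight $w$ lie in the concentric ball of radius $r'=\min(2r,4T)$. This larger ball meets at most $\ell$ clusters of the $r'$-decomposition. Hence (4) holds with

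$$Q=32\ell R\beta\lambda=O(\beta^2\ell^6).$$

*Step 5: Bounding the changes along a chain.* The batches from single-task sources that meet a given chain have total weight at most $128R\cdot3T$. By Lemma 3, those from $w$-cells have total weight $O(R\ell^3T)$ for each $w$. All the batches that meet the chain therefore have total weight $O(\ell^6T)$.

Charge $w_v$ whenever consecutive tasks $u\prec v$ of the chain have different owners. The owner that comes first in the list contains exactly one of the two tasks, and its weight is at least $w_v$. A convex set separates at most two consecutive pairs of a chain. The total charge is thus $O(\ell^6T)$.

Let $\psi_v$ be the largest total charge of a chain ending at $v$, found by a longest path computation. Apply Lemma 4. For $u\prec v$ we obtain $\sigma_v\ge\sigma_u$, and

$$\sigma_v\ge\sigma_u+w_v\quad\text{if }u\text{ and }v\text{ have different owners}.\tag{9}$$

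*Step 6: Assembling the schedule.* Let $I_v$ be the dyadic interval of length $w_v$ containing $\sigma_v$. Suppose that $u\prec v$. If their owners differ, (9) shows that $I_v$ has a strictly larger left endpoint than $I_u$. If they have the same owner, either that conclusion holds or $I_u=I_v$.

Fix an interval $I$ of length $w$, and divide the tasks with $I_v=I$ into blocks according to their owners. There is no precedence relation between different blocks. Each block inherits a schedule of makespan at most $4\beta w$, and each processor has load $O(\ell Qw)$. Lemma 2 schedules these tasks in time $O(\ell^3Qw)$. Add idle time $w$ at both ends to form the slot of $I$.

Run the slots in order of left endpoints. Comparable tasks in one slot satisfy (1) by Lemma 2. Comparable tasks $u,v$ in different slots occur in the correct order, with at least $w_u+w_v$ time between them. This covers their delay, since their processors satisfy $c_i\le w_u$ and $c_{i'}\le w_v$.

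For each weight, the slots have total length $O(\ell^3Q(H+T))$. The makespan is consequently $O(\beta^2\ell^{16}T)$, which is at most $B_jT$.

Each attempt makes $O(n\ell R)$ recursive calls. The expected number of attempts is at most two, and the recursion has depth at most $h$. The expected running time is polynomial. ∎

It remains to find the initial fractional schedule and to deal with edges longer than the horizon.

*Proof of Theorem 1:* Consider distributions of order $h+3$ and horizon $T_0$ that satisfy (F1) and (F2), with no void placements and no tests. These conditions make sense for any edge lengths. After clearing the denominators of the conditional probabilities, they form a linear program of polynomial size. Every integer schedule of makespan at most $T_0$ gives a feasible solution. Try $X=1,2,4,\ldots$ until the program is feasible. Then $X\le2\,\mathrm{OPT}$.

Delete the network edges longer than $T_0$. By (F1), comparable tasks lie in the same piece of the network with probability one.

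For each connected component of the comparability graph of $\prec$, choose one task, independently draw its placement, and condition on it. All tasks of the component now lie in one fixed piece of the network. Apply Proposition 1 there with $j=h$ and a single test that always holds.

Each component receives a schedule of makespan at most $B_hT_0$. By (6) and (F2), the expected total load on any processor is at most $B_hT_0$. The components contribute independently, each at most $B_hT_0$. With probability at least $1/2$, all loads are therefore $O(\ell B_hT_0)$. Repeat until they are, and apply Lemma 2.

The resulting makespan is $O(\ell^3B_hT_0)$. Multiplying by $2h\omega$ gives an original schedule of makespan $O(\ell^3B_h)\cdot\mathrm{OPT}$. ∎

## VI. Deeper Networks and Message-Dependent Delays

The ratio must grow with the depth, even for a tree with only three leaves. Our construction is a metric version of the use of asteroidal triples by Feder and Hell [5].

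**Theorem 2:** For every $h\ge3$, approximation within $h/2$ is NP-hard on networks of depth $h$, even when all execution times are $1$ or $\infty$. If the depth is unrestricted, approximation within $N^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

*Proof:* We reduce from the NP-complete problem of choosing truth values so that each given triple of variables contains exactly one true variable [15].

The network has three paths of $h$ edges leaving the root, with ends $A_0,A_1,A_2$. Every node is a processor. Every edge has length $n$, the number of tasks constructed below. Let $F_j$ consist of $A_j$ and the path joining the other two ends.

A *$j$-wire* joins two tasks $x,y$ that are restricted to ends of the network. It is a sequence $x=y_0,y_1,\ldots,y_{2h}=y$ whose inner tasks are new and are restricted to $F_j$. Each even-numbered task precedes its neighbors in the sequence.

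The two parts of $F_j$ are at distance $hn$. A schedule of makespan at most $hn$ therefore puts $x$ on $A_j$ if and only if it puts $y$ there. Conversely, when this equivalence holds, the wire can be placed with neighboring tasks at most one edge apart.

Represent each variable by four tasks, each restricted to the two processors shown.

| Task | True | False |
|---|---|---|
| $x_0$ | $A_0$ | $A_1$ |
| $x_2$ | $A_2$ | $A_1$ |
| $x'$ | $A_2$ | $A_0$ |
| $x_1$ | $A_1$ | $A_0$ |

Join successive rows by a 1-wire, a 2-wire, and a 0-wire. These force the four truth values to agree. Represent each triple by a task restricted to $\{A_0,A_1,A_2\}$. Number its variables $0,1,2$, and join this task by a $j$-wire to the task $x_j$ of variable $j$.

A schedule of makespan at most $hn$ now gives exactly one true variable in each triple. Conversely, a satisfying assignment gives makespan at most $2n$: run the minimal tasks, wait for time $n$, and run the others. This proves the first statement.

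An input of size $s$ gives $N=O(hs)$. Taking $h$ to be a sufficiently large fixed power of $s$ proves the second statement. ∎

Stone's serial model attaches a separate cost to each pair of communicating modules. The analogous parallel model gives each precedence arc its own delay, paid when its ends run on different processors. Davies *et al.* [3] prove nearly logarithmic hardness for this model on identical processors.

On unrelated processors, a known cut problem already gives stronger hardness. In *label cut*, the edges of a graph carry labels, and one seeks an $s$-$t$ cut that uses the fewest labels. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}L}$ on inputs of length $L$ [19].

**Proposition 2:** With arc-dependent delays and two unrelated processors, approximation within $2^{\log^{1-\varepsilon}n}$ is NP-hard for every fixed $\varepsilon>0$.

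*Proof:* Take a connected label cut instance whose labels are $1,\ldots,q$, all in use. Create a task for each vertex, with $s$ and $t$ restricted to different processors. Add tasks $b_0,\ldots,b_q$ and two tasks $e^-,e^+$ for each edge. All finite execution times are one, and $n$ is the number of tasks. For an edge $e=xy$ of label $j$, add:

- arcs $x\to e^-$ and $y\to e^+$ of delay $qn$;
- an arc $e^-\to e^+$ of delay $n$;
- arcs $b_{j-1}\to e^-$ and $e^+\to b_j$ of delay zero.

A cut using $k$ labels gives makespan at most $(k+1)n$, since we can run the tasks one at a time and pause once for each label used.

Conversely, a schedule of makespan $M<qn$ keeps $e^-$ with $x$ and $e^+$ with $y$. It defines a cut, and one precedence path collects a delay of $n$ for every label of that cut. The cut thus uses at most $M/n$ labels. If $M\ge qn$, every cut meets this bound. Approximation ratios are therefore preserved up to a factor of two. ∎

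## VII. Summary and Conclusions

When the objective is makespan, the answer to Stone's question depends on how the delays arise. If they are distances in a tree of fixed depth, a polylogarithmic ratio is attainable for every precedence order and every table of execution times. If the tree may be arbitrarily deep, or if each message has its own delay, attaining such a ratio is NP-hard.

The algorithm is not practical, and we have not tried to optimize its exponent. Several questions remain.

1) What is the best exponent for a uniform delay, and must it grow with the depth?
2) Is a polylogarithmic ratio possible for every ultrametric on the processors, or for a linear array? Theorem 2 excludes neither.
3) Can flows or other combinatorial methods replace the linear program?
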